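# Dimension-free minimax bounds for multivariate wavelet denoising with correlated noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $p$ signals, each in its own Besov ball, from $n$ samples in Gaussian noise that is correlated across channels. The minimax risk is determined up to constants that do not depend on $n$, $p$, the covariance, the radii or the quadratic loss. It is given by one semidefinite program per resolution level and does not involve the Besov integrability indices $r$. This holds for $1<r<\infty$, $1<q\le\infty$ and $\alpha+1/2>1/\min(r,q,2)$, under a signal-to-noise condition that is polylogarithmic in $p$. At $r=1$ and $r=\infty$ the formula can fail by a power of $\log p$, which we identify. A procedure that is not told the balls attains the minimax risk up to a constant factor and a nearly parametric remainder. The covariance may also be unknown, at the cost of a second remainder, if $n$ exceeds a multiple of $p$ and the noise dominates the finest details.

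*Keywords:* Multivariate denoising; Wavelets; Besov balls; Minimax risk; Semidefinite programming

## 1. Introduction

For a single signal, the risk of wavelet denoising over Besov balls is well understood. For several signals recorded together there is an additional resource: when the noise is correlated, each channel reveals part of the noise in the others. This paper measures what that resource is worth.

We consider the model

$$X(t)=f(t)+\varepsilon(t)\in\mathbb R^p,\qquad t=1,\dots,n, \tag{1}$$

where the $\varepsilon(t)$ are independent $N(0,\Sigma)$ vectors and $\Sigma$ is positive definite. It is used for electrode arrays (Aminghafari et al., 2006) and multichannel images (Chaux et al., 2008; Luisier and Blu, 2008). The idea of exploiting correlated errors across regressions goes back to Zellner (1962).

We first recall the case $p=1$. Put $\beta=1/(2\alpha+1)$. Over a ball of radius $C$ in $B^\alpha_{r,q}$, with $\alpha>1/r$, the minimax mean squared error has order $C^{2\beta}(\sigma^2/n)^{1-\beta}$. Linear estimators do not attain it when $r<2$ (Donoho and Johnstone, 1998), but adaptive thresholding does (see, for example, Johnstone and Silverman, 2005).

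For model (1), Aminghafari et al. (2006) threshold in an eigenbasis of $\Sigma$. Their Proposition 2 assumes that $\Sigma$ is known and that all channels lie in the same ball. It bounds the risk by $p\log n$ times the univariate minimax risk at radius $C\sqrt p$. At unit noise level this bound has order

$$p^{1+\beta}\,(\log n)\,C^{2\beta}n^{-(1-\beta)}. \tag{2}$$

They also observe that, when the regularities differ, their rate is that of the roughest channel. The factor $p^\beta\log n$ in (2) can be removed by applying a univariate minimax method to each channel. That benchmark ignores the correlation, and we shall see that it can itself be suboptimal by a power of $p$ or of $n$.

Several later results bear on the question.

- Juditsky and Nemirovski (2018a,b) allow arbitrary covariance and quadratic loss. They show that a linear estimator obtained by semidefinite programming is minimax up to logarithmic factors over ellitopes, which include products of Besov balls with $r,q\ge2$. This is the work closest to ours. The optimality guarantees for their nonlinear polyhedral estimates (Juditsky and Nemirovski, 2020) also carry logarithmic factors.
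- Matsuda (2022) obtains exact adaptive asymptotics for fixed $p$, over a Sobolev ellipsoid matched to the loss.
- Neykov (2023) characterizes the minimax risk over convex sets by local entropy when both noise and loss are isotropic. Whitening does not reduce (1) to that setting, because it changes the loss. Hammami (2026) discusses this obstacle and resolves it for Euclidean balls in a subspace.

The paper has two main sections. Section 2 introduces a quantity $\mathcal V$ and proves that the minimax risk has order $\mathcal V$, with no logarithmic factor and with constants free of $p$ and $\Sigma$ (Theorem 1). Its hypotheses (H1)–(H3) include the nonlinear range $1<r<2$ and allow a different ball in each channel. They exclude $r=1$ and $r=\infty$, and we show that they must. Section 3 removes the knowledge of the balls, for all $r,q\in[1,\infty]$, and then that of $\Sigma$, under additional conditions (Theorem 2). Both steps cost additive remainders. We show that the remainder paid for $p$ different unknown balls is in general optimal up to a factor $\log\log n$.

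## 2. Multivariate wavelet denoising over given balls

### 2.1. Procedure

Let $n=2^J$. Apply an orthogonal discrete wavelet transform to each channel and divide by $\sqrt n$. This gives independent vectors in $\mathbb R^p$,

$$y_{jk}=\theta_{jk}+\xi_{jk},\qquad \xi_{jk}\sim N(0,S),\qquad S=\Sigma/n,$$

for $0\le j<J$ and $1\le k\le N_j$. Here $N_j=2^j$ for $j\ge1$, and $N_0=2$ because level $0$ includes the scaling coefficient. Large $j$ means fine scale.

Fix a nonzero matrix $L$ with $p$ columns. The risk is

$$R(\hat f,f)=\frac1n\sum_t E|L(\hat f(t)-f(t))|^2=E\|L\hat\theta-L\theta\|^2,$$

where $|\cdot|$ is the Euclidean norm and $\|g\|^2=\sum_{j,k}|g_{jk}|^2$. For matrices, $\|\cdot\|$ is the operator norm. The choice $L=I$ gives the risk of Aminghafari et al. (2006) divided by $n$, and $L=e_i^{\mathrm T}$ gives the risk in channel $i$. It suffices to estimate $L\theta$, since applying the pseudo-inverse of $L$ then gives an estimator of $\theta$ with no larger risk.

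Channel $i$ has parameters $\alpha_i>0$, $r_i,q_i\in[1,\infty]$ and $C_i>0$. Put $s_i=\alpha_i+1/2$ and

$$t_{ij}(\theta)=\Big(\frac1{N_j}\sum_k|\theta^i_{jk}|^{r_i}\Big)^{1/r_i},\qquad 
\mathcal T=\Big\{\tau=(\tau_{ij})\ge0:\ \big\|(2^{js_i}\tau_{ij})_j\big\|_{q_i}\le C_i\ \text{ for all } i\Big\}.$$

We call the elements of $\mathcal T$ profiles. The product of Besov balls is $\mathcal F=\{\theta:t(\theta)\in\mathcal T\}$, and $R^*$ denotes the minimax risk over $\mathcal F$. Thus, as in Donoho (1995), the balls are described through the discrete wavelet coefficients. All our statements concern these balls.

For $x\in[0,\infty)^p$ define

$$V(x)=\max\big\{\operatorname{tr}(L\Gamma L^{\mathrm T}):\ 0\preceq\Gamma\preceq S,\ \ \Gamma_{ii}\le x_i^2\ \text{ for all } i\big\},$$

and, with $\tau_j=(\tau_{ij})_i$,

$$\mathcal V(a)=\max_{\tau\in\mathcal T}\ \sum_{j=0}^{J-1}2^jV(a\tau_j),\qquad \mathcal V=\mathcal V(1). \tag{3}$$

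The function $V$ is nondecreasing. Replacing $\Gamma$ by $\Gamma/b^2$ shows that $\mathcal V(ba)\le b^2\mathcal V(a)$ for $b\ge1$.

Set

$$\rho_i=\min(r_i,q_i,2),\qquad \ell=\sqrt{\log(ep)},\qquad N_*=\min\Big\{n,\ \min_i\big(nC_i^2/\Sigma_{ii}\big)^{1/(2\alpha_i+1)}\Big\}.$$

Given $0<\gamma\le1$ and $2\le\bar r<\infty$, we use three hypotheses.

- **(H1)** $\rho_is_i\ge1+\gamma$ for all $i$.
- **(H2)** $\rho_i\ge1+\gamma$ for all $i$.
- **(H3)** $r_i\le\bar r$ for all $i$, and $N_*\ge\ell^{\bar r}$.

Hypothesis (H1) holds, for instance, if every $\alpha_i\ge1/2+\gamma$. For a fixed ball and bounded noise variances, (H3) allows $p$ to grow exponentially in a power of $n$. We put $\kappa=1$ if (H2) holds and $\kappa=\ell$ otherwise. Unless stated otherwise, $K$ and $c$ denote positive constants that depend at most on $\gamma$.

The procedure has two ingredients. The first splits $L$ into a part with little noise and a part with little signal. It is the duality used for linear estimation by Juditsky and Nemirovski (2018a).

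**Lemma 1.** *For $x\in(0,\infty)^p$ there are a matrix $A$ and $\mu\in[0,\infty)^p$ such that*

$$(L-A)^{\mathrm T}(L-A)\preceq\operatorname{diag}(\mu),\qquad \operatorname{tr}(ASA^{\mathrm T})+\sum_i\mu_ix_i^2\le V(x).$$

**Proof.** The program defining $V(x)$ is strictly feasible. By strong duality there are $M\succeq0$ and $D=\operatorname{diag}(\mu)\succeq0$ with $M+D\succeq L^{\mathrm T}L$ and $\operatorname{tr}(MS)+\sum_i\mu_ix_i^2=V(x)$. The map $(M^{1/2}z,D^{1/2}z)\mapsto Lz$ is then a well-defined contraction on a subspace of $\mathbb R^{2p}$. Extending it by zero on the orthogonal complement gives $L=U_1M^{1/2}+U_2D^{1/2}$ with $\|U_1\|,\|U_2\|\le1$. Take $A=U_1M^{1/2}$. □

The second ingredient is a shrinkage rule. Its inputs are a matrix $B$, a vector $\mu$ with $B^{\mathrm T}B\preceq D=\operatorname{diag}(\mu)$, a vector $x\in(0,\infty)^p$ and an integer $m\ge0$. If $\mu_i=0$, column $i$ of $B$ vanishes, so we discard that coordinate and set $w_i=0$. On the remaining coordinates put

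$$b_i^2=(D^{-1}B^{\mathrm T}BSB^{\mathrm T}BD^{-1})_{ii},\qquad u_i=\max(x_i,b_i),\qquad w_i=\mu_iu_i^2 .$$

Let $a=2\sqrt m$ under (H2), and $a=\sqrt{8m+2\log p}$ otherwise. Define

$$\delta(y)\in\arg\min_z\big\{|B(y-z)|^2+\operatorname{pen}(z)\big\},\qquad 
\operatorname{pen}(z)=\sum_iw_i\Big(2a\Big|\frac{z_i}{u_i}\Big|+\Big|\frac{z_i}{u_i}\Big|^{\rho_i}\Big). \tag{4}$$

Only $B\delta(y)$ is used, and it is unique and continuous in $y$. The penalty adds a Lasso term to a bridge term (Frank and Friedman, 1993), in the manner of the elastic net (Zou and Hastie, 2005).

Given a profile $\tau\in\mathcal T$, the procedure is as follows.

- *Step* 1: For $0\le l<J$, form the vector $x_l$ with entries
$$x_{il}=\kappa\max\Big\{C_i2^{-l(s_i+1)},\ \max_{j\ge l}2^{(j-l)(s_i-\gamma/4)}\tau_{ij}\Big\}.$$
- *Step* 2: Apply Lemma 1 at $x_l$ to obtain $A_l$ and $\mu_l$. For $l\ge1$ put $B_l=A_{l-1}-A_l$ and $\bar\mu_l=2(\mu_{l-1}+\mu_l)$, so that $B_l^{\mathrm T}B_l\preceq\operatorname{diag}(\bar\mu_l)$.
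- *Step* 3: Let $\delta_{l,m}$ be the rule (4) with inputs $(B_l,\bar\mu_l,x_l,m)$, and denote its weights by $w_{il}$. Estimate $L\theta_{jk}$ by
$$\hat g^\tau_{jk}=A_jy_{jk}+\sum_{l=1}^jB_l\,\delta_{l,j-l}(y_{jk}).$$
- *Step* 4: Invert the wavelet transform.

Informally, $B_l$ collects the combinations of channels whose signal falls below the noise at level $l$. They are shrunk more strongly at each finer level. The telescoping in Step 2 is borrowed from the equivalence of the $K$- and $J$-methods of interpolation (Bergh and Löfström, 1976). Step 1 is a frequency envelope in the sense of Tao (2001).

### 2.2. Theoretical results

#### 2.2.1. Risk computation

We start from the basic inequality that gives prediction bounds for the Lasso without design conditions (Massart and Meynet, 2010). Under (H2), the bridge term removes the usual logarithm of the dimension.

**Lemma 2.** *Suppose that $\operatorname{tr}(BSB^{\mathrm T})+\sum_i\mu_ix_i^2\le v$. Then $\sum_iw_i\le v$. If $y=\theta+\xi$ with $\theta\in\mathbb R^p$, $\xi\sim N(0,S')$ and $S'\preceq S$, then*

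$$E|B\delta(y)-B\theta|^2\le K(m+1)\sum_iw_i\Big|\frac{\kappa\theta_i}{x_i}\Big|^{\rho_i}+K4^{-m}v .$$

**Proof.** Since $\|BD^{-1/2}\|\le1$, we have $\sum_i\mu_ib_i^2\le\operatorname{tr}(BSB^{\mathrm T})$. This gives $\sum_iw_i\le v$. The variables $\zeta_i=(B^{\mathrm T}B\xi)_i/(\mu_iu_i)$ are centered Gaussian with variance at most $1$, and

$$\langle B\xi,Bz\rangle=\sum_iw_i\zeta_i\,z_i/u_i .$$

Let $\theta'_i=\theta_i\mathbf 1\{|\theta_i|>u_i\}$. Using $B^{\mathrm T}B\preceq D$ and $1\le\rho_i\le2$, we get

$$\Delta:=|B(\theta'-\theta)|^2+\operatorname{pen}(\theta')\le(2a+1)\sum_iw_i|\theta_i/u_i|^{\rho_i}.$$

Now $2a+1\le K(m+1)\kappa$, $\kappa\le\kappa^{\rho_i}$ and $u_i\ge x_i$. Hence $\Delta$ is bounded by the first term in the statement. Comparing the criterion (4) at $\delta$ and at $\theta'$ gives

$$|B(\delta-\theta)|^2\le\Delta-2\langle B\xi,B\theta'\rangle+T,\qquad T=2\langle B\xi,B\delta\rangle-\operatorname{pen}(\delta). \tag{5}$$

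Suppose that (H2) holds, and let $\rho_i'=\rho_i/(\rho_i-1)\le1+1/\gamma$. Since $bz-z^{\rho_i}\le b^{\rho_i'}$ for $b,z\ge0$,

$$T\le\sum_iw_i\big(2(|\zeta_i|-a)_+\big)^{\rho_i'}.$$

For $Z\sim N(0,1)$ and $h>0$ we have $E(|Z|-a)_+^h\le e^{-a^2/2}E|Z|^h$. Thus $ET\le Ke^{-2m}v$, and taking expectations in (5) proves the claim.

If (H2) fails, let $\Omega=\{\max_i|\zeta_i|\le a\}$, so that $P(\Omega^c)\le pe^{-a^2/2}=e^{-4m}$. On $\Omega$ we have $T\le0$. As $\Omega$ is invariant under $\xi\mapsto-\xi$, (5) gives $E[|B(\delta-\theta)|^2\mathbf 1_\Omega]\le\Delta$.

On the whole space, (4) gives $|B(y-\delta)|^2\le2|B\xi|^2+2\Delta$, and so $|B(\delta-\theta)|^2\le6|B\xi|^2+4\Delta$. Since $E|B\xi|^4\le3v^2$, the event $\Omega^c$ contributes at most $6\sqrt3\,e^{-2m}v+4\Delta$. □

**Proposition 1.** *Assume (H1). For each $\tau\in\mathcal T$ there is a nondecreasing function $\Phi_\tau$ on $\mathcal T$, affine in the variables $t_{ij}^{\rho_i}$, such that*

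$$E\|\hat g^\tau-L\theta\|^2\le\Phi_\tau(t(\theta))\quad(\theta\in\mathcal F),\qquad \Phi_\tau(\tau)\le K\mathcal V(\kappa).$$

*The risk bound remains valid if the true covariance of the $\xi_{jk}$ is any $S'\preceq S$.*

**Proof.** Put $v_l=V(x_l)$. We have

$$2^{ls_i}x_{il}\le\kappa\Big(C_i2^{-l}+\sum_{j\ge l}2^{-\gamma(j-l)/4}\,2^{js_i}\tau_{ij}\Big).$$

By Young's convolution inequality, $(x_{il})\in K\kappa\mathcal T$. Therefore

$$\sum_l2^lv_l\le K\mathcal V(\kappa). \tag{6}$$

Each $x_{il}$ is nonincreasing in $l$, so Lemma 1 gives

$$\operatorname{tr}(B_lSB_l^{\mathrm T})+\sum_i\bar\mu_{il}x_{il}^2\le2v_{l-1}+2v_l\le4v_{l-1}.$$

Thus Lemma 2 applies to $\delta_{l,m}$ with $v=4v_{l-1}$.

Since $L=A_j+\sum_{l=1}^jB_l+(L-A_0)$, the error is

$$\hat g^\tau_{jk}-L\theta_{jk}=A_j\xi_{jk}-(L-A_0)\theta_{jk}+\sum_{l=1}^jB_l\big(\delta_{l,j-l}(y_{jk})-\theta_{jk}\big).$$

The first term has second moment at most $v_j$.

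For the second term, put $\alpha_i'=\alpha_i-(1/r_i-1/2)_+$. By (H1), $\alpha_i'\ge s_i-1/\rho_i\ge\gamma/2$. For $\theta\in\mathcal F$,

$$\sum_k|\theta^i_{jk}|^2\le N_j^{2/\min(r_i,2)}\,t_{ij}(\theta)^2\le4C_i^2\,2^{-2j\alpha_i'}. \tag{7}$$

As $x_{i0}\ge C_i$, it follows that $\|(L-A_0)\theta\|^2\le K\sum_i\mu_{i0}C_i^2\le Kv_0$.

For the third term, use $|\sum_lz_l|^2\le2\sum_l(j-l+1)^2|z_l|^2$ and Lemma 2. Since $\rho_i\le r_i$, we have $\sum_k|\theta^i_{jk}|^{\rho_i}\le N_jt_{ij}(\theta)^{\rho_i}$. The terms $4^{-m}v$ contribute at most

$$K\sum_{1\le l\le j}2^j(j-l+1)^24^{l-j}v_{l-1}\le K\sum_l2^lv_l.$$

The risk is therefore at most $\Phi_\tau(t(\theta))$, where

$$\Phi_\tau(t)=K\sum_l2^lv_l+K\sum_{1\le l\le j<J}2^j(j-l+1)^3\sum_iw_{il}\Big(\frac{\kappa t_{ij}}{x_{il}}\Big)^{\rho_i}.$$

Finally, Step 1 and (H1) give

$$(\kappa\tau_{ij}/x_{il})^{\rho_i}\le2^{-(j-l)\rho_i(s_i-\gamma/4)}\le2^{-(j-l)(1+\gamma/2)}.$$

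Summing over $i$ and then over $j\ge l$ yields $\Phi_\tau(\tau)\le K\sum_l2^lv_l$. Now apply (6). □

#### 2.2.2. Minimaxity

**Theorem 1.** *Let $n$, $p$, $\Sigma$, $L$ and the radii be arbitrary.*

(i) *Under (H1), $R^*\le K\mathcal V(\kappa)$. The bound is attained by a finite average of estimators $\hat g^\tau$, and it persists if the true noise covariance is any $\Sigma'\preceq\Sigma$.*

(ii) *We always have $R^*\ge c\,\mathcal V(1/\ell)$. Under (H3), $R^*\ge c\,\mathcal V/\bar r$. Here $c$ is absolute.*

*In particular, under (H1)–(H3),*

$$\frac c{\bar r}\,\mathcal V\ \le\ R^*\ \le\ K\,\mathcal V ,$$

*where $K$ depends only on $\gamma$.*

**Proof.** (i) The set $\mathcal Z=\{(t_{ij}^{\rho_i}):t\in\mathcal T\}$ is compact, and it is convex because $q_i\ge\rho_i$. Regard the $\Phi_\tau$ as affine functions on $\mathcal Z$, and let $\mathcal H$ be their convex hull. By the minimax theorem (Sion, 1958) and Proposition 1,

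$$\inf_{\Phi\in\mathcal H}\ \max_{z\in\mathcal Z}\Phi(z)=\max_{z\in\mathcal Z}\ \inf_{\Phi\in\mathcal H}\Phi(z)\le K\mathcal V(\kappa).$$

The loss is convex, so each $\Phi\in\mathcal H$ bounds the risk of the corresponding average of the $\hat g^\tau$.

(ii) We use conditioned Gaussian priors, a classical device also used by Juditsky and Nemirovski (2018a). Consider $N$ coefficient vectors drawn independently from $N(0,b^2\Gamma)$, where $\Gamma\preceq S$ and $b\le1$. The posterior covariance of each is at least $b^2\Gamma/2$. Hence the posterior law of $L\theta$ is Gaussian, with a fixed total variance $Q\ge Nb^2\operatorname{tr}(L\Gamma L^{\mathrm T})/2$.

A centered Gaussian vector $W$ satisfies $E|W|^4\le3(E|W|^2)^2$. By the inequalities of Anderson and Paley–Zygmund, every estimator thus has loss at least $Q/2$ with probability at least $1/12$. If the prior is conditioned on a set of probability at least $23/24$, its Bayes risk is consequently at least

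$$Nb^2\operatorname{tr}(L\Gamma L^{\mathrm T})/96. \tag{8}$$

Bayes risks add over independent blocks of coefficients.

Fix $\tau\in\mathcal T$. For the first bound, treat each $\theta_{jk}$ as a block, take $b=1/3$, and let $\Gamma$ attain $V(\tau_j/\ell)$. Then

$$P(|\theta^i_{jk}|>\tau_{ij})\le e^{-9\ell^2/2}\le1/(24p).$$

Conditioning on $|\theta^i_{jk}|\le\tau_{ij}$ for all $i$ gives a prior on $\mathcal F$. By (8), $R^*\ge c\sum_j2^jV(\tau_j/\ell)$.

Now assume (H3). Let $j_*$ be the largest level with $2^{j_*}\le N_*$, so that $2^{j_*}\ge N_*/2$. Treat each level $j\ge j_*$ as a block, with $\Gamma$ attaining $V(\tau_j)$ and $b=1/(4\sqrt{\bar r})$. Set the coarser levels to zero.

For $Z\sim N(0,I_{N_j})$, the function $N_j^{-1/\bar r}\|Z\|_{\bar r}$ has mean at most $\sqrt{\bar r}$ and Lipschitz constant $N_j^{-1/\bar r}\le\sqrt2/\ell$. By Gaussian concentration it exceeds $4\sqrt{\bar r}$ with probability at most $e^{-9\ell^2/2}$. So $t_{ij}(\theta)\le\tau_{ij}$ for all $i$ with probability at least $23/24$, and (8) gives

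$$R^*\ge\frac c{\bar r}\sum_{j\ge j_*}2^jV(\tau_j)\qquad\text{for every }\tau\in\mathcal T. \tag{9}$$

It remains to account for the levels $j<j_*$. They contribute at most $2^{j_*}\operatorname{tr}(LSL^{\mathrm T})$ to (3). The profile supported on level $j_*$, with entries $C_i2^{-j_*s_i}\ge\sqrt{S_{ii}}$, admits $\Gamma=S$ and has exactly this value. Applying (9) to that profile as well completes the proof. □

The last argument also shows that

$$\mathcal V\ge N_*\operatorname{tr}(L\Sigma L^{\mathrm T})/(2n)\qquad\text{whenever }N_*\ge1. \tag{10}$$

**Remark 1.** If all $q_i=\infty$, the profile $\tau_{ij}=C_i2^{-js_i}$ dominates all others and no averaging is needed. The estimator then requires $J$ semidefinite programs in $p\times p$ matrices, and at most $J$ convex problems (4) per coefficient vector.

#### 2.2.3. The endpoints $r=1$ and $r=\infty$

At the endpoints, Theorem 1 locates $R^*$ up to a factor $\sqrt{\log(ep)}$ in the radii. This factor cannot be improved in either direction.

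**Proposition 2.** *Let all channels have the same ball, with $\alpha>1$, $q=\infty$ and $C=1$. Let $p=2^d$ with $d\ge1$, and let $n$ be large enough in terms of $p$ and $\alpha$. For $r=1$ there are $L$ and $\Sigma$ with*

$$R^*\asymp\mathcal V(\ell)\asymp(\log p)^{\beta}\,\mathcal V .$$

*For $r=\infty$ there are $L$ and $\Sigma$ with*

$$R^*\asymp\mathcal V(1/\ell)\asymp(\log p)^{-\beta}\,\mathcal V .$$

*The constants, here and in the proof, depend only on $\alpha$.*

**Proof.** Let $U$ be the $d\times p$ matrix whose columns are all the sign vectors, and let $\Pi=U^{\mathrm T}U/p$, an orthogonal projection. Take

$$L=U/p,\qquad \Sigma=p\,\Pi+\omega(I-\Pi),\qquad\omega>0 .$$

Then $L^{\mathrm T}L=\Pi/p$ and $L\Sigma L^{\mathrm T}=I_d$. Hence $V(x)\le\min(d/n,\max_ix_i^2)$. If all $x_i^2\ge d/n$, the choice $\Gamma=p\Pi/n$ gives $V(x)=d/n$. For large $n$ it follows that

$$\mathcal V(a)\asymp a^{2\beta}(d/n)^{1-\beta},\qquad 1/\ell\le a\le\ell .$$

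In view of Theorem 1, we need only prove $R^*\ge c\,d\,n^{\beta-1}$ for $r=1$, and $R^*\le Kd^{1-2\beta}n^{\beta-1}$ for $r=\infty$. Write $s=\alpha+1/2$.

For $r=1$ take $\omega=p^2$. Let $j$ be the largest level with $2^{-js}\ge2/\sqrt n$, so that $N_j\asymp n^\beta$. At this level let $\theta_{jk}=p\,n^{-1/2}e_{I_k}$, with independent uniform indices $I_k$, and set the other levels to zero. Then $L\theta_{jk}$ is uniform on $\{\pm n^{-1/2}\}^d$. If two values of $\theta_{jk}$ correspond to adjacent vertices, their difference $h$ satisfies

$$h^{\mathrm T}S^{-1}h=n|Lh|^2+n|(I-\Pi)h|^2/p^2\le6.$$

By Assouad's lemma the Bayes risk is at least $cN_jd/n$. By the law of large numbers, $P(\theta\in\mathcal F)\to1$ as $n\to\infty$. After clipping the estimates to the cube, the loss is at most $4N_jd/n$. So conditioning on $\mathcal F$ preserves the order of the Bayes risk.

For $r=\infty$, each $\theta_{jk}$ lies in the cube $[-\tau_j,\tau_j]^p$, where $\tau_j=2^{-js}$. Choose $\omega$ so small that $E|(I-\Pi)\xi_{jk}|\le\tau_{J-1}$. Choose $j_1$ with $\tau_{j_1}\asymp d/\sqrt n$. At levels $j\le j_1$ use $Ly_{jk}$, which has risk $d/n$.

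At level $j=j_1+m$, drop the indices and let $\bar\theta$ minimize $|(I-\Pi)(y-\bar\theta)|$ over the cube. The vector $z=L(\theta-\bar\theta)$ is independent of $L\xi$, and

$$\|z\|_1=\|U^{\mathrm T}z\|_\infty=\|\Pi(\theta-\bar\theta)\|_\infty\le2\tau_j+2|(I-\Pi)\xi| .$$

Estimate $z$ by soft thresholding $L(y-\bar\theta)=z+L\xi$ at $a/\sqrt n$, with $a=2\sqrt m$, and add $L\bar\theta$. At unit noise and mean $u$, soft thresholding at $a$ has risk at most $e^{-a^2/2}+\min(u^2,1+a^2)$ (Donoho and Johnstone, 1994). Since $\min(u^2,1+a^2)\le(1+a)|u|$, our risk per vector is at most

$$\frac dn e^{-2m}+\frac{4(1+a)\tau_j}{\sqrt n}\le K\frac dn\big(4^{-m}+(m+1)2^{-ms}\big).$$

The total risk is at most $K2^{j_1}d/n\asymp d^{1-2\beta}n^{\beta-1}$. □

### 2.3. Examples

Take $L=I$, and fix $\alpha_i>1/2$, $1<r_i<\infty$ and $q_i>1$. Let $n$ be large enough for (H3), so that $R^*\asymp\mathcal V$. Constants may depend on the Besov indices. For upper bounds we use

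$$\sum_j2^j\min\big(\sigma^2/n,\ C^22^{-j(2\alpha+1)}\big)\le KC^{2\beta}(\sigma^2/n)^{1-\beta}. \tag{11}$$

*Equal variances.* Suppose that the balls coincide, that $\Sigma_{ii}=\sigma^2$ for all $i$, and that $(nC^2/\sigma^2)^\beta\le n$. Then (10) and (11) give

$$R^*\asymp p\,C^{2\beta}(\sigma^2/n)^{1-\beta}$$

for every correlation matrix. In this case correlation, however strong, gains at most a constant in the worst case.

*One noisy channel.* Let the balls coincide, with $C=1$. Take $\Sigma=vv^{\mathrm T}+\omega I$, where $v=(\sqrt p,1,\dots,1)^{\mathrm T}$ and $0<\omega\le p^{-1/(2\alpha)}$. Testing $\Gamma\preceq S$ on $e_i-e_1/\sqrt p$ gives $\Gamma_{ii}\le2\Gamma_{11}/p+4\omega/n$ for $i\ge2$. Hence

$$V(x)\le3\min(x_1^2,2p/n)+\sum_{i\ge2}\min(x_i^2,4\omega/n),$$

and $R^*\le K(p/n)^{1-\beta}$. Every method that treats the channels separately has maximal risk at least $c\,p\,n^{\beta-1}$, which is larger by a factor of order $p^\beta$.

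*A rough and a smooth channel.* Let $p=2$, $C_1=C_2=1$ and $\alpha_1<\alpha_2$. Take unit variances and correlation $\varrho=\sqrt{1-\omega}$, where $n^{-2\alpha_1}\le\omega\le1$. Then

$$R^*\asymp(\omega/n)^{2\alpha_1/(2\alpha_1+1)}+n^{-2\alpha_2/(2\alpha_2+1)}.$$

The upper bound follows from $\Gamma_{11}\le2\omega/n+2\Gamma_{22}$ and (11). For the lower bound, use profiles supported on one level, with $\Gamma=\omega e_1e_1^{\mathrm T}/n$ and with $\Gamma=(\varrho,1)^{\mathrm T}(\varrho,1)/n$. When $\omega$ is small, both signals are thus recovered at the rate of the smoother one.

## 3. Multivariate wavelet denoising with unknown parameters

### 3.1. Selection among balls

We use Gaussian model selection (Birgé and Massart, 2001) in the following elementary form.

**Lemma 3.** *Let $Y=g+\Xi$, where $\Xi$ is centered Gaussian with covariance of norm at most $\sigma^2$. Let $(g_\nu)$ be a countable family of fixed vectors, and suppose that $\sum_\nu e^{-h_\nu}\le1$. If $\hat\nu$ minimizes $\|Y-g_\nu\|^2+4\sigma^2h_\nu$, then for every $\nu$,*

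$$E\|g_{\hat\nu}-g\|^2\le2\|g_\nu-g\|^2+8\sigma^2h_\nu .$$

**Proof.** Let

$$W=\sup_\nu\big\{2\langle\Xi,g_\nu-g\rangle-\tfrac12\|g_\nu-g\|^2-4\sigma^2h_\nu\big\}.$$

Then $Ee^{W/(4\sigma^2)}\le\sum_\nu e^{-h_\nu}\le1$, so $EW\le0$. By the definition of $\hat\nu$,

$$\tfrac12\|g_{\hat\nu}-g\|^2\le\|g_\nu-g\|^2+4\sigma^2h_\nu-2\langle\Xi,g_\nu-g\rangle+W .$$

Take expectations. □

Call a ball a *grid ball* if its code $(c_1,\dots,c_4)=(J\alpha,J/r,J/q,\log_2C)$ has integer entries; here we allow $\alpha=0$. Give it the weight $\sum_{m=1}^4\log(4(1+|c_m|)^2)$.

Let $\mathcal F_\nu$ run over the products of $p$ grid balls. If the $p$ balls coincide, let $h_\nu$ be their common weight. Otherwise let $h_\nu$ be the sum of their weights. Since $\sum_{c\in\mathbb Z}1/(4(1+|c|)^2)<0.6$, we have $\sum_\nu e^{-h_\nu}\le1$.

Given $\mathcal F$, round each $\alpha_i$ and $1/q_i$ down to the grid, and each $1/r_i$ and $C_i$ up. Each rounding enlarges the ball by a factor at most $2$, because $2^{j/J}$, $J^{1/J}$ and $N_j^{1/J}$ are at most $2$. So there is a $\nu$ with

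$$\mathcal F\subset\mathcal F_\nu\subset16\mathcal F,\qquad h_\nu\le KH, \tag{12}$$

where $K$ is absolute and

$$H=\sum_{i=1}^p\log\big(3+(1+\alpha_i)\log n+|\log C_i|\big).$$

*When the $p$ balls of $\mathcal F$ coincide, $H$ denotes a single term of this sum.* For bounded $\alpha_i$ and radii between fixed powers of $n$, $H$ has order $\log\log n$ for a common ball and $p\log\log n$ otherwise.

### 3.2. General denoising procedure

If $\Sigma$ is known, we split the observation as in Nemirovski (2000).

- *Step* 1: Draw an independent copy $\xi'$ of the noise and put $y^\pm=y\pm\xi'$. These two arrays are independent, with noise covariance $2S$.
- *Step* 2: For each $\nu$, compute from $y^+$ an estimate $g_\nu$ of $L\theta$ that is minimax over $\mathcal F_\nu$ within a factor $2$.
- *Step* 3: Select by Lemma 3, with $Y=Ly^-$ and $\sigma^2=2\|LSL^{\mathrm T}\|$. Average the result over $\xi'$.

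If $\Sigma$ is unknown, the finest details serve twice. They estimate the covariance, as in Aminghafari et al. (2006), and they replace $\xi'$. Put $N=n/4$. Levels $0,\dots,J-3$ contain $N$ vectors in all, and level $J-1$ contains $2N$.

- *Step* 1′: Pair the vectors of levels $j\le J-3$ with the first $N$ vectors of level $J-1$. Let $y^+$ and $y^-$ be the sums and differences of the pairs, indexed by the coarse member.
- *Step* 2′: From the other $N$ vectors $y^*_k$ of level $J-1$, form $\tilde S=N^{-1}\sum_ky^*_ky_k^{*\mathrm T}$. Let $\hat S$ be the first rational matrix, in a fixed enumeration, with $4\tilde S\preceq\hat S\preceq5\tilde S$.
- *Step* 3′: For each $\nu$, compute $g_\nu$ from $y^+$. Use an estimator on levels $j\le J-3$ whose maximal risk, over $\mathcal F_\nu$ and over all noise covariances $S'\preceq\hat S$, is within a factor $2$ of the smallest possible.
- *Step* 4′: Select by Lemma 3, with $Y=Ly^-$ and $\sigma^2=\|L\hat SL^{\mathrm T}\|$. Put zeros at the two finest levels. Project onto the ball with center $Ly$ and squared radius $n\operatorname{tr}(L\hat SL^{\mathrm T})$.

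The rounding in Step 2′ only ensures measurability. Write

$$\lambda=\|L\Sigma L^{\mathrm T}\|,\qquad \mathcal E=\sum_iC_i^2(n/4)^{-2\alpha_i'},\qquad \alpha_i'=\alpha_i-(1/r_i-1/2)_+ .$$

**Theorem 2.** (i) *Let $\Sigma$ be known. For all $\alpha_i>0$, $r_i,q_i\in[1,\infty]$ and $C_i>0$, the estimator of Steps 1–3 satisfies*

$$\sup_{\mathcal F}R\le K\Big(R^*+\frac{\lambda H}n\Big),$$

*where $K$ is absolute.*

(ii) *There is an absolute constant $K_0$ with the following property. If $n\ge K_0p$, (H1) holds and $\mathcal E\le\lambda_{\min}(\Sigma)$, then the estimator of Steps 1′–4′, which uses only the data and $L$, satisfies*

$$\sup_{\mathcal F}R\le K\Big(\mathcal V(\kappa)+\frac{\lambda H}n+\|L\|^2\mathcal E\Big),$$

*where $K$ depends only on $\gamma$.*

**Proof.** (i) Take $\nu$ as in (12). The minimax risk increases with the class and with the noise covariance. The minimax risk over $\mathcal F_\nu$ at covariance $2S$ is therefore at most that over $16\mathcal F$ at covariance $256S$, which equals $256R^*$. Apply Lemma 3 conditionally on $y^+$. By Jensen's inequality, averaging over $\xi'$ does not increase the risk.

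(ii) Fix $\theta\in\mathcal F$. By (7), each of the two finest levels of $\theta$ has squared norm at most $4\mathcal E$.

*The covariance estimate.* We have $E\tilde S=S+G$, where $G=N^{-1}\sum_k\theta^*_k\theta_k^{*\mathrm T}$. Since $\operatorname{tr}G\le16\mathcal E/n$, the hypothesis on $\mathcal E$ gives $G\preceq16S$.

If $u^{\mathrm T}(S+G)u=1$, then $(Nu^{\mathrm T}\tilde Su)^{1/2}$ is a $1$-Lipschitz function of a standard Gaussian vector and has second moment $N$. Hence $P(|u^{\mathrm T}\tilde Su-1|>1/4)\le Ke^{-cN}$, with absolute constants. Take a union bound over a $1/4$-net, of size at most $9^p$, of the sphere of such $u$. If $K_0$ is large enough, the event

$$\Omega_1=\big\{\tfrac12(S+G)\preceq\tilde S\preceq\tfrac32(S+G)\big\}$$

has probability at least $1-Ke^{-cn}$. On this event $2S\preceq\hat S\preceq KS$.

*The candidates.* Whatever $\Sigma$ is, $y^+$, $y^-$ and $\tilde S$ are independent, and $y^\pm$ have noise covariance $2S$. Their means are $\theta^\pm=\theta\pm\theta^\circ$ on levels $j\le J-3$, where $\theta^\circ$ consists of the paired coefficients of level $J-1$. We have $\|\theta^\circ\|^2\le4\mathcal E$ and

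$$2^{js_i}t_{ij}(\theta^\circ)\le2^{js_i}\,2^{(J-1-j)/r_i}\,t_{i,J-1}(\theta)\le C_i\,2^{-(J-1-j)(s_i-1/r_i)} .$$

As $s_i-1/r_i\ge\gamma/2$, the array $\theta^+$, extended by zeros, lies in $K_1\mathcal F$ for some $K_1$ depending only on $\gamma$.

Apply (12) to $K_1\mathcal F$. This gives $\nu$ with $\theta^+\in\mathcal F_\nu\subset16K_1\mathcal F$ and $h_\nu\le KH$. The estimator of Theorem 1(i) acts on each vector separately and tolerates smaller covariances. Also, replacing $S$ by $KS$ multiplies $V$ by at most $K$. Therefore, on $\Omega_1$,

$$E\big[\|g_\nu-L\theta^+\|^2\mid\tilde S\big]\le K\mathcal V(\kappa).$$

*The selection.* On $\Omega_1$, apply Lemma 3 conditionally on $(\tilde S,y^+)$, with $g=L\theta^-$ and $\sigma^2\le K\lambda/n$. Passing between $\theta^+$, $\theta^-$ and $\theta$, and discarding the two finest levels, costs a constant factor and an additive $K\|L\|^2\mathcal E$. Thus

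$$E\big[\|g_{\hat\nu}-L\theta\|^2\mathbf 1_{\Omega_1}\big]\le K\big(\mathcal V(\kappa)+\lambda H/n+\|L\|^2\mathcal E\big).$$

*The projection.* By Gaussian concentration, $\Omega_2=\{\|L\xi\|^2\le2n\operatorname{tr}(LSL^{\mathrm T})\}$ has probability at least $1-e^{-cn}$. On $\Omega_1\cap\Omega_2$ the ball in Step 4′ contains $L\theta$, so projecting does not increase the loss.

On the whole space, the final loss is at most $2\|L\xi\|^2+10n\operatorname{tr}(L\tilde SL^{\mathrm T})$. This variable has $L^2$ norm at most $K\operatorname{tr}(L\Sigma L^{\mathrm T})\le Kp\lambda$. The complement of $\Omega_1\cap\Omega_2$ therefore contributes at most $Kp\lambda e^{-cn}\le K\lambda/n$. □

**Remark 2.** Consider the setting of (2): known $\Sigma$, $L=I$ and a common ball. Since $R^*$ is at most the sum of the $p$ univariate minimax risks, Theorem 2(i) removes both the factor $\log n$ and the inflation of the radius, up to the remainder $\lambda H/n$. It also captures the further gains seen in Section 2.3.

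**Remark 3.** By (10), $\lambda H/n\le2\mathcal V$ as soon as $N_*\ge1$ and $H\le N_*\operatorname{tr}(L\Sigma L^{\mathrm T})/\lambda$.

Now let $L=I$ and $\alpha_i>1/r_i$, and put $\beta_i=1/(2\alpha_i+1)$. Then $2\alpha_i'>1-\beta_i$. Diagonal matrices $\Gamma$, with each channel placed at a single level, give

$$\mathcal V\ge\tfrac12\sum_iC_i^{2\beta_i}\big(\lambda_{\min}(\Sigma)/n\big)^{1-\beta_i},$$

provided that $1\le(nC_i^2/\lambda_{\min}(\Sigma))^{\beta_i}\le n$ for all $i$. Hence $\mathcal E\le\mathcal V$ once $n$ exceeds, for each $i$, a threshold depending only on $\alpha_i$, $r_i$ and $C_i^2/\lambda_{\min}(\Sigma)$. When both remainders are absorbed in this way and (H2)–(H3) also hold, the estimator of Theorem 2(ii) is minimax within a factor depending only on $\gamma$ and $\bar r$.

### 3.3. The cost of adaptation

For different balls, the remainder in Theorem 2(i) has order $\lambda p\log\log n/n$. The factor $p$ cannot be removed in general. The proof uses a prior on which a few unknown channels carry the same signal, in the spirit of the sparse functional problem of Collier and Dalalyan (2017).

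**Proposition 3.** *Let $\Sigma=I$ and $L=p^{-1/2}(1,\dots,1)$, so that $\lambda=1$. For every $M>0$ there is $c_M>0$ such that, for all large $p$ and all dyadic $n\ge p$, no estimator satisfies*

$$\sup_{\mathcal F}R\le MR^*(\mathcal F)+c_M\,p/n$$

*for every product $\mathcal F$ of balls with $\alpha_i=1$, $r_i=q_i=2$ and $n^{-2}\le C_i\le n^2$.*

**Proof.** Fix $0<\eta\le1/20$. For large $p$, choose a level $j\ge1$ whose size $N=2^j$ satisfies $100\eta^2p\le N<200\eta^2p$. For $A\subset\{1,\dots,p\}$, let $\mathcal F_A$ have radii $N/\sqrt n$ on $A$ and $n^{-2}$ elsewhere.

Suppose that $|A|\le2\eta p$. The signal $p^{-1/2}\sum_{i\in A}\theta^i$ lies in a ball of radius $2\eta\sqrt p\,N/\sqrt n$, and it is observed with variance at most $2\eta/n$ per coefficient. Ignoring the other channels costs at most $Kpn^{-4}$. By Theorem 1(i) for one channel and (11), for large $p$,

$$R^*(\mathcal F_A)\le K\eta^{2/3}\cdot\eta^2p/n, \tag{13}$$

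with $K$ absolute.

Now let $A$ contain each index independently with probability $\eta$, and let $v$ be uniform on $\{\pm(nN)^{-1/2}\}^N$. Put $\theta^i_{jk}=v_k$ for $i\in A$, and set all other coefficients to zero. Then $\theta\in\mathcal F_A$. Given $v$, the $p$ channels at level $j$ are independent with law

$$P_v=(1-\eta)N(0,I/n)+\eta N(v,I/n).$$

If $v$ and $v'$ differ in one sign, then

$$\chi^2(P_v,P_{v'})\le\frac{2\eta^2}{1-\eta}\big(e-e^{1-2/N}\big)\le\frac{22\eta^2}N .$$

The product laws have Kullback–Leibler divergence at most $0.22$, so their total variation distance is at most $1/3$. Any estimate of $L\theta_{jk}$ thus misses the sign of $v_k$ with probability at least $1/3$.

For large $p$, the event $\eta p/2\le|A|\le2\eta p$ has probability at least $5/6$. On this event a wrong sign costs at least $\eta^2p/(4nN)$. Summing over $k$, we find a set $A$ with $|A|\le2\eta p$ such that the maximal risk over $\mathcal F_A$ is at least $\eta^2p/(24n)$.

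By (13), we can choose $\eta$ so that $MR^*(\mathcal F_A)\le\eta^2p/(72n)$. Take $c_M=\eta^2/72$. □

## 4. Conclusion

Under (H1)–(H3), formula (3) gives the minimax risk of multivariate wavelet denoising for every noise covariance and every quadratic loss, with constants independent of the number of channels. Correlation gains at most a constant when the channels have equal variances and equal balls and $L=I$. In other cases it can gain a power of $p$ or of $n$. Theorem 2 shows that these gains survive, up to explicit remainders, when the balls are unknown and, under its additional conditions, when the covariance is unknown too.

Several questions remain. Hypothesis (H1) excludes $\alpha\le1/q-1/2$; there Theorem 2(i) applies, but we have no formula for $R^*$. We do not know whether the logarithmic loss at $q=1$, or the factor $\log\log n$ in $H$, is necessary. Finally, the procedures of Section 3 search over a large family of classes, and we make no claim that they can be computed efficiently.
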